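\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newproof{pf}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Structural Controllability of Switched Linear Systems\\
with Shared Rank-One Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper characterizes structural controllability of continuous-time
switched linear systems whose subsystems share unknown parameters. Known
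entries and rational dependence are allowed. The requirement is that the
subsystem matrices, placed side by side, form a linear fractional
transformation in which each parameter enters with rank one. First, a necessary
and sufficient condition is proved for this class. Second, it is turned into a
graphic criterion for networks whose links keep their unknown weights while
being switched on and off. The criterion of Liu, Lin and Chen for independent
subsystems is a special case. Third, for rational data, a deterministic
polynomial-time algorithm decides structural controllability and constructs
controllable parameter values, provided that the state matrices at parameter
value zero are simultaneously triangularizable. Without this proviso, the
decision problem is polynomial-time equivalent to Edmonds' problem on the rank
of a symbolic matrix, already for two subsystems.
\end{abstract}

\end{frontmatter}

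\section{Introduction}

A switched linear system evolves according to one of finitely many linear
subsystems, and the choice of the active subsystem can serve as an additional
control. Power converters and networks with a changing topology are standard
examples. When all matrices are known, controllability is decided by the
invariant subspace criterion of \citet{SGL} and \citet{XW}.

Structural controllability, introduced by \citet{Lin}, asks whether a system
with unknown parameters is controllable for some, and hence almost all, of
their values. For switched systems the basic criterion is due to \citet{LLC}.
If every entry of every subsystem is zero or an independent parameter, the
system is structurally controllable exactly when its colored union graph has
neither a nonaccessible vertex nor an $S$-dilation. \citet{ZXL} found a gap in
the original proof, gave a complete one, and added a criterion based on
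generalized cacti. The theory has been carried over to input selection
\citep{PP} and to switched ensembles \citep{Yin}.

In all of this work, different subsystems have independent parameters. A
physical switch, however, changes connections and leaves the components as
they were, so the same capacitance or link weight occurs in several subsystems.
\citet{LLC} observed that their conditions are then no longer sufficient, and
left the characterization of this case open. For a single linear system,
dependent parameters of rank one are well understood. \citet{CM} and \citet{AH}
treated affine parameterizations, \citet{Mur} gave a matroid algorithm for
descriptor systems with known and unknown entries, \citet{LM} obtained graphic
conditions, and \citet{ZZ} treated linear fractional parameterizations. These
results separate fixed uncontrollable eigenvalues from those that move with the
parameters. They do not apply directly to switched systems, for two reasons.
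An uncontrollable switched system need not have a common left eigenvector. Also,
a switched system may be controllable although no linear combination of its
subsystems is.

We study switched systems in which each parameter enters the matrix
$[A_1,\ldots,A_m,B_1,\ldots,B_m]$ with rank one, in the linear fractional sense
of \eqref{lft} below. The contribution has three parts.
\begin{enumerate}
\item[1)] Such a system is structurally controllable if and only if it is
accessible and passes at most $n$ generic rank tests, where $n$ is the number
of states (Theorem~\ref{main}). The tests correspond to the irreducible
uncontrollable blocks of the nominal system, in which all parameters are zero.
\item[2)] For links that keep their position and their unknown weight across
subsystems, the condition becomes graphic (Theorem~\ref{graph}). Counting the
colors that leave a vertex is replaced by taking the rank of the on/off patterns
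that leave it. This answers the question of \citet{LLC} for shared link weights
and contains their main theorem.
\item[3)] If the data are rational and the nominal blocks are scalar, structural
controllability can be decided, and controllable parameter values found, in
deterministic polynomial time (Theorem~\ref{algo}). This covers all systems in
2) with rational data. With unrestricted blocks the decision problem is
equivalent to Edmonds' problem (Theorem~\ref{hard}).
\end{enumerate}
The proofs use neither the criterion of \citet{LLC} nor the results for a single
system. Example~\ref{ex:two} shows that one parameter of rank two can make the
criterion fail.

Section 2 fixes the notation and the model. Section 3 proves the algebraic and
graphic criteria, determines their complexity and gives examples. Section 4
states what remains open.

\section{Preliminaries and Problem Formulation}

\subsection{Matrix and Matroid Preliminaries}

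Throughout, $K$ is a field containing $\C$, and real vectors and matrices are
also regarded as complex ones. A subspace and its extension to a larger field
are denoted by the same letter. Unit vectors are written $e_k$. The generic
rank, or $g$-rank, of a matrix of rational functions is its rank over the field
of these functions.

For a tuple $A=(A_1,\ldots,A_m)$ of square matrices and a word
$w=i_1\cdots i_j$, put $A_w=A_{i_1}\cdots A_{i_j}$, with $A_w=I$ for the empty
word. We write $\langle A\,|\,F\rangle$ for the span of the columns of all
$A_wF$. The algebra of complex polynomials in $m$ noncommuting variables is
denoted by $\mathcal F$, so that $f(A)$ is defined for $f\in\mathcal F$. A tuple
of complex $d\times d$ matrices, $d\ge1$, is \emph{irreducible} if its only
common invariant subspaces are $0$ and $\C^d$.

Two classical results will be used.

\begin{lemma}[\citealp{Rado,Per,Ed70}]\label{rado}
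Let $E_1,\ldots,E_\nu$ be finite sets of complex vectors of equal length. Let
the $j$th column of a matrix be a combination of the vectors in $E_j$, all
coefficients being distinct indeterminates. Its $g$-rank is the largest rank
obtained by selecting at most one vector from each $E_j$, and equals
\[
\min_{L\subseteq\{1,\ldots,\nu\}}
\Big(\rank\bigcup_{j\in L}E_j+\nu-|L|\Big).
\]
Matroid intersection computes this number with polynomially many rank
computations on the given vectors.
\end{lemma}

\begin{lemma}[Levitzki; see \citealp{RR}]\label{lev}
A multiplicative semigroup of nilpotent $d\times d$ matrices over a field can
be put simultaneously in strictly triangular form. In particular, some nonzero
row $q$ satisfies $qZ=0$ for every member $Z$.
\end{lemma}

\subsection{Switched Linear System, Shared Parameters and Structural
Controllability}

Consider the system
\begin{equation}\label{sys}
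\dot x=A_{\sigma}(p)\,x+B_{\sigma}(p)\,u,\qquad x\in\R^n,\quad u\in\R^r,
\end{equation}
with a freely chosen piecewise constant signal $\sigma$ taking values in
$\{1,\ldots,m\}$, and constant unknown parameters $p=(p_1,\ldots,p_N)$,
$N\ge1$. Put $B=[B_1,\ldots,B_m]$ and $P=\diag(p_1,\ldots,p_N)$. Our standing
assumption is
\begin{equation}\label{lft}
W(p):=[A_1(p),\ldots,A_m(p),B(p)]=W_0+GP(I-DP)^{-1}H,
\end{equation}
where $W_0,G,H,D$ are known real matrices. The columns of $G$, the rows of $H$
and the entries of $D$ are denoted by $g_k$, $h_k$ and $d_{lk}$. A point
$p\in K^N$ is \emph{admissible} if $\delta(p):=\det(I-DP)\neq0$. The system at
$p=0$ is called \emph{nominal}.

\begin{remark}
For $D=0$ we have $W(p)=W_0+\sum_kp_kg_kh_k$. Thus a parameter may occur, with
known coefficients, anywhere in one fixed row of all the subsystems. It may also
be the weight of a switched edge in a graph Laplacian. A nonzero $D$ admits
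products and quotients of parameters. For instance, let $W=E^{-1}F$, where
$[E,F]=[E_0,F_0]+G'P[H_E,H_F]$ and $E_0$ is invertible. Then \eqref{lft} holds
with $W_0=E_0^{-1}F_0$, $G=E_0^{-1}G'$, $H=H_F-H_EW_0$ and $D=-H_EG$.
\end{remark}

\begin{definition}
System \eqref{sys} is \emph{controllable} at an admissible $p\in\R^N$ if every
state can be steered to every other state in finite time by some $\sigma$ and
$u$. It is \emph{structurally controllable} if it is controllable at some
admissible $p\in\R^N$.
\end{definition}

For admissible $p\in K^N$, let $\cR(p)=\langle A(p)\,|\,B(p)\rangle\subseteq
K^n$. This is the column space of the controllability matrix $\cC(p)$, whose
blocks are the $A_w(p)B(p)$ with $w$ of length less than $n$.

\begin{lemma}[\citealp{SGL}]\label{sun}
System \eqref{sys} is controllable at an admissible $p\in\R^N$ if and only if
$\dim\cR(p)=n$.
\end{lemma}

A structurally controllable system is therefore controllable for almost all
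$p$. For a subspace $V\subseteq K^n$, define
\[
V^\sharp=V\oplus\cdots\oplus V\oplus K^{mr}\qquad(m\text{ copies of }V).
\]
Then $\cR(p)$ is the smallest $V$ with $W(p)V^\sharp\subseteq V$. It is the
limit of the increasing sequence
\begin{equation}\label{chain}
\cR_0(p)=0,\qquad \cR_{j+1}(p)=W(p)\,\cR_j(p)^\sharp .
\end{equation}

We also need to know how $W$ changes with $p$. Put
\[
G(p)=G(I-PD)^{-1},\quad H(p)=(I-DP)^{-1}H,\quad D(p)=(I-DP)^{-1}D,
\]
with columns $g_k(p)$, rows $h_k(p)$ and entries $d_{lk}(p)$, respectively. For
admissible $p$ and $p'$,
\begin{equation}\label{shift}
\begin{aligned}
H(p')&=\big(I-D(p)(P'-P)\big)^{-1}H(p),\\
W(p')&=W(p)+G(p)(P'-P)H(p').
\end{aligned}
\end{equation}
The first identity follows from $I-DP'=(I-DP)(I-D(p)(P'-P))$. The second follows
from $P(I-DP)^{-1}=(I-PD)^{-1}P$ and $(I-PD)P'-P(I-DP')=P'-P$. In particular,
any real admissible point can be taken as the nominal one.

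Now let $p'=p+\eps e_k$, where $\eps$ is an indeterminate over $K$, and put
$\eta=\eps/(1-\eps d_{kk}(p))$. Then $K(\eta)=K(\eps)$, and \eqref{shift}
becomes
\begin{equation}\label{one}
W(p')=W(p)+\eta\,g_k(p)h_k(p),\qquad
h_l(p')=h_l(p)+\eta\,d_{lk}(p)h_k(p).
\end{equation}

\section{Structural Controllability with Shared Parameters}

\subsection{Criteria Based on Accessibility and Nominal Blocks}

The first notion extends accessibility of vertices. It plays the role that the
transfer graph of \citet{CM} plays for a single system.

\begin{definition}(\textit{Accessibility})
A subspace $V\subseteq\C^n$ and a set $J\subseteq\{1,\ldots,N\}$ form a
\emph{closed pair} if
\begin{enumerate}
\item[i)] $W_0V^\sharp\subseteq V$, and $g_k\in V$ for all $k\in J$,
\item[ii)] for every $l\notin J$, $h_lV^\sharp=0$ and $d_{lk}=0$ for all
$k\in J$.
\end{enumerate}
The system is \emph{accessible} if every closed pair has $V=\C^n$.
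\end{definition}

Accessibility is checked by a search. Start from $V=0$ and $J=\emptyset$. In
each round, add $W_0V^\sharp$ and the $g_k$ with $k\in J$ to $V$, and add to $J$
every $l$ that violates ii). After at most $n+N$ rounds this yields a closed
pair that is contained in every other one.

\begin{lemma}\label{closed}
Let $(V,J)$ be closed and let $p\in K^N$ be admissible. Then
$\cR(p)\subseteq V$, and $h_l(p)V^\sharp=0$ for all $l\notin J$.
\end{lemma}

\begin{pf}
Let $U=\spn\{e_k:k\in J\}\subseteq K^N$. By ii), $HV^\sharp\subseteq U$, and $U$
is invariant under $I-DP$, hence under its inverse. So
$H(p)V^\sharp\subseteq U$, which is the second assertion. Since
$W(p)=W_0+GPH(p)$, condition i) gives $W(p)V^\sharp\subseteq V$. \qed
\end{pf}

The second notion replaces the eigenvalue in the Popov--Belevitch--Hautus (PBH)
test by a tuple of matrices.

\begin{definition}(\textit{Nominal block})
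For a tuple $X=(X_1,\ldots,X_m)$ of complex $d\times d$ matrices, consider the
following linear equations in a $d\times n$ matrix $Q$:
\begin{equation}\label{pbh}
QA_i(p)=X_iQ,\qquad QB_i(p)=0,\qquad i=1,\ldots,m.
\end{equation}
An irreducible $X$ is a \emph{nominal block} of order $d$ if \eqref{pbh} has a
nonzero complex solution at $p=0$. It is \emph{fixed} if there is such a
solution at every admissible $p\in\R^N$. An admissible $p\in\R^N$ is
\emph{separated} if, for every nominal block, $Q=0$ is the only solution at $p$.
\end{definition}

Similar tuples are identified. For irreducible $X$, a nonzero complex solution
$Q$ is surjective, because its image is invariant. Hence the nominal blocks are
the simple quotients of the $\mathcal F$-module $\C^n/\cR(0)$. By the
Jordan--H\"older theorem their orders add up to at most $n$. A block is not
fixed exactly when the coefficient matrix of \eqref{pbh} has $g$-rank $nd$. As
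there are finitely many blocks, a separated point exists if and only if no
nominal block is fixed.

The main task is to exclude uncontrollable blocks that move with $p$. For
admissible $p\in K^N$, define
\[
J(p)=\{k:\ h_k(p)\,\cR(p)^\sharp\neq0\},\qquad \Phi(p)=\dim\cR(p)+|J(p)|.
\]
The set $J(p)$ consists of the parameters that the input can excite. The next
lemma shows that varying one of them does not move the uncontrollable spectrum.
Part a) rests on the classical fact that feedback into the controllable
subspace leaves the quotient dynamics unchanged.

\begin{lemma}\label{key}
Let $p\in K^N$ be admissible, let $k\in J(p)$, and let $p'=p+\eps e_k$ with
$\eps$ an indeterminate over $K$.
\begin{enumerate}
\item[a)] For every $f\in\mathcal F$, the map induced by $f(A(p'))$ on
$K(\eps)^n/\cR(p')$ has its characteristic polynomial in $K[s]$.
\item[b)] If $l\notin J(p')$, then $d_{lk}(p)=0$ and
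$h_l(p)\,\langle A(p)\,|\,g_k(p)\rangle^\sharp=0$.
\end{enumerate}
\end{lemma}

\begin{pf}
Write $g=g_k(p)$ and $h=h_k(p)$. Let $j$ be the least index with
$h\cR_j(p)^\sharp\neq0$. By \eqref{one}, $W(p')$ and $W(p)$ agree on
$\cR_i(p)^\sharp$ for $i<j$. Induction in \eqref{chain} then gives
$\cR_j(p')=\cR_j(p)$. So there is a vector $v\in\cR(p')^\sharp$ \emph{with
entries in $K$} such that $hv=1$. Consequently
\begin{equation}\label{y}
y:=W(p')v=W(p)v+\eta g\in\cR(p').
\end{equation}

a) The matrix
\[
\bar W:=W(p')-yh=W(p)-W(p)vh
\]
has entries in $K$. Let $\bar A_1,\ldots,\bar A_m$ be its first $m$ blocks of
size $n\times n$. By \eqref{y}, the image of $A_i(p')-\bar A_i$ lies in
$\cR(p')$. Therefore $\cR(p')$ is invariant under $\bar A_i$, and $\bar A_i$ and
$A_i(p')$ induce the same map on the quotient. The polynomial in question is
thus a monic divisor of $\det(sI-f(\bar A))\in K[s]$. Its coefficients are
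algebraic over $K$ and lie in $K(\eps)$, so they lie in $K$.

b) By \eqref{one}, $0=h_l(p')v=h_l(p)v+\eta d_{lk}(p)$. Since $\eta$ is
transcendental over $K$, we get $d_{lk}(p)=0$. Hence $h_l(p)=h_l(p')$, and this
row annihilates $\cR(p')^\sharp$.

Let $V$ be the smallest subspace of $K^n$ whose extension to $K(\eps)$ contains
$\cR(p')$. It exists because extension commutes with intersection. The last
$mr$ entries of $h_l(p)$ vanish. Each of its first $m$ blocks is a row over $K$
whose kernel contains $\cR(p')$, and hence $V$. So $h_l(p)V^\sharp=0$, and it
remains to show that $V\supseteq\langle A(p)\,|\,g\rangle$.

A row over $K$ that annihilates $V$ annihilates $y$, and therefore $g$, by
\eqref{y}. Thus $g\in V$. For $x\in\cR(p')$, the vector $A_i(p)x$ differs from
$A_i(p')x\in\cR(p')$ by a multiple of $g$, so it lies in the extension of $V$.
The preimage of $V$ under $A_i(p)$ is then a subspace of $K^n$ whose extension
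contains $\cR(p')$. By minimality it contains $V$, that is,
$A_i(p)V\subseteq V$. \qed
\end{pf}

We now show that an uncontrollable separated point can always be improved.
Raising a potential by changing one parameter at a time is familiar from matrix
completion \citep{Gee}. Here it is combined with a scaling of all parameters,
which links the given point to the nominal system. Put $\Delta=5n^2N^2$.

\begin{lemma}\label{ascent}
Suppose that the system is accessible, that $a\in\R^N$ is separated, and that
$\dim\cR(a)<n$. Then there are an index $k$ and integers
$t_0,\eps_0\in\{0,\ldots,\Delta\}$ such that $a'=t_0a+\eps_0e_k$ is separated
and $\Phi(a')>\Phi(a)$.
\end{lemma}

\begin{pf}
Let $t$ and $\eps$ be indeterminates, $K=\C(t)$, $b=ta$ and $b_k=b+\eps e_k$.
These points are admissible because $\delta(0)=1$. We have
$\dim\cR(p)=\rank\cC(p)$, and $l\in J(p)$ exactly when the row
\begin{equation}\label{row}
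h_l(p)\diag\big(\cC(p),\ldots,\cC(p),I_{mr}\big)
\end{equation}
is nonzero. All entries involved are polynomials in $p$ and $1/\delta(p)$.
Hence neither $\dim\cR$ nor the set $J$ can grow when we specialize from $b_k$
to $b$ by $\eps=0$, or from $b$ to $a$ by $t=1$.

We first prove that $\Phi(b_k)>\Phi(a)$ for some $k$. Suppose not. Then
$\dim\cR$ has a common value $\rho<n$, and $J(\cdot)$ a common value $J$, at all
the points $a,b,b_1,\ldots,b_N$. Steps 1--3 derive a contradiction.

\emph{Step 1: the parameters outside $J$ have no effect.}
Let $l\notin J$, and write $h_l(p)=[h_{l1}(p),\ldots,h_{lm}(p),h_{l0}(p)]$ in
accordance with \eqref{lft}. The definition of $J(b)$ and Lemma~\ref{key}b) give
\begin{gather*}
h_{l0}(b)=0,\qquad h_{li}(b)A_w(b)B(b)=0,\\
d_{lk}(b)=0,\qquad h_{li}(b)A_w(b)g_k(b)=0\qquad(k\in J)
\end{gather*}
for $i=1,\ldots,m$ and all words $w$. Every factor is regular at $t=0$. Setting
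$t=0$ shows that $J$ and
$V=\cR(0)+\sum_{k\in J}\langle A(0)\,|\,g_k\rangle$ form a closed pair. By
accessibility $V=\C^n$, so Lemma~\ref{closed} gives $h_l(b)=0$. By \eqref{one},
\begin{equation}\label{idle}
W(b_l)=W(b)\qquad\text{for all }l\notin J.
\end{equation}

\emph{Step 2: the uncontrollable spectrum is constant along $ta$.}
Form a square matrix $T(p)$ from $\rho$ columns of $\cC(p)$ followed by $n-\rho$
unit vectors, chosen so that $T(b)$ is invertible. Then every $T(b_k)$ is
invertible too. Let $Y_i(p)$ be the lower right block of order $n-\rho$ of
$T(p)^{-1}A_i(p)T(p)$. At $p=b$ and at $p=b_k$ the first $\rho$ columns of
$T(p)$ are a basis of $\cR(p)$. At these points, therefore, $Y_i(p)$ represents
the map induced by $A_i(p)$ modulo $\cR(p)$.

Fix $f\in\mathcal F$, and let $c(p)$ be a coefficient of $\det(sI-f(Y(p)))$. It
is a rational function whose denominator does not vanish at $b$. For every $k$,
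the value $c(b+\eps e_k)$ does not depend on $\eps$. This follows from
Lemma~\ref{key}a) if $k\in J$, and from \eqref{idle} otherwise. So all partial
derivatives of $c$ vanish at $b$, and
\[
\frac{d}{dt}\,c(ta)=\sum_{k=1}^Na_k\frac{\partial c}{\partial p_k}(ta)=0 .
\]
Thus, for every $f\in\mathcal F$, all eigenvalues of $f(Y(b))$ lie in $\C$.

\emph{Step 3: construction of a nominal block.}
The set $\mathcal I=\{f\in\mathcal F:f(A(0))=0\}$ is an ideal of codimension at
most $n^2$. Let $f\in\mathcal I$, and let $\zeta\in\C$ be an eigenvalue of
$f(Y(b))$. Then $\det(\zeta I-f(A(ta)))=0$ identically in $t$, and $t=0$ gives
$\zeta=0$. Hence the matrices $f(Y(b))$, $f\in\mathcal I$, form a semigroup of
nilpotent matrices. Lemma~\ref{lev}, applied on $K^n/\cR(b)$, yields a nonzero
row $q\in K^{1\times n}$ with
\[
q\,\cR(b)=0,\qquad q\,f(A(b))=0\quad\text{for all }f\in\mathcal I .
\]
It follows that $\{qf(A(b)):f\in\mathcal F\}$ is a nonzero vector space of finite
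dimension \emph{over $\C$}. Its elements annihilate $B(b)$, and it is stable
under right multiplication by each $A_i(b)$. Take a minimal nonzero stable
complex subspace of it, and let the rows of $Q$ be a complex basis of that
subspace. Then
\[
QA_i(b)=X_iQ,\qquad QB(b)=0,
\]
where the $X_i$ are complex matrices. The tuple $X$ is irreducible by
minimality.

For this $X$, the coefficient matrix of \eqref{pbh} at $p=ta$ does not have full
column rank over $\C(t)$. Its entries are regular at $t=0$ and $t=1$, so it does
not have full column rank at either value. The value $t=0$ shows that $X$ is a
nominal block. The value $t=1$ then contradicts the assumption that $a$ is
separated.

\emph{Step 4: integer values.}
Fix $k$ with $\Phi(b_k)>\Phi(a)$. The entries of $\delta W$ and of
$\delta H(\cdot)$ are polynomials in $p$ of degree at most $N$. Substitute
$p=ta+\eps e_k$ and multiply together the following nonzero polynomials in
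$(t,\eps)$:
\begin{enumerate}
\item[i)] $\delta$, and a nonzero minor of $\delta^n\cC$ of order
$\dim\cR(b_k)$;
\item[ii)] for each $l\in J(b_k)$, a nonzero entry of $\delta^{n+1}$ times
\eqref{row};
\item[iii)] for each nominal block, a maximal minor of $\delta$ times the
coefficient matrix of \eqref{pbh} that is nonzero at $(t,\eps)=(1,0)$.
\end{enumerate}
The product has degree at most $N+n^2N+(n+1)N^2+n^2N\le\Delta$. So it is nonzero
at some point of $\{0,\ldots,\Delta\}^2$, and that point has the required
properties. \qed
\end{pf}

These lemmas give the main result.

\begin{theorem}\label{main}
System \eqref{sys} with the parameterization \eqref{lft} is structurally
controllable if and only if
\begin{enumerate}
\item[i)] it is accessible, and
\item[ii)] none of its nominal blocks is fixed.
\end{enumerate}
\end{theorem}

\begin{pf}
\textit{Necessity:} If a closed pair has $V\neq\C^n$, then $\dim\cR(p)<n$ for
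all admissible $p$, by Lemma~\ref{closed}. If \eqref{pbh} has a solution
$Q\neq0$ at $p$, then $QA_w(p)B(p)=X_wQB(p)=0$ for all $w$, and again
$\dim\cR(p)<n$. A fixed block therefore excludes controllability at every $p$.

\textit{Sufficiency:} By ii), separated points exist. Choose one, $a$, at which
the integer $\Phi(a)\le n+N$ is largest. By i) and Lemma~\ref{ascent},
$\dim\cR(a)=n$. Lemma~\ref{sun} completes the proof. \qed
\end{pf}

Condition ii) can be written in terms of constant matrices under the following
assumption.

\medskip\noindent\textbf{Assumption S.} Every nominal block has order one.

\begin{remark}\label{remS}
By the Jordan--H\"older theorem, Assumption S holds if the $A_i(0)$, or merely
the maps they induce on $\C^n/\cR(0)$, are simultaneously triangularizable over
$\C$. This includes the case $m=1$, the case of commuting $A_i(0)$, and the case
in which the union graph of the $A_i(0)$ has no cycles other than self-loops.
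If $W_0=0$, the only nominal block is $(0,\ldots,0)$, and ii) says that $W(p)$
has $g$-rank $n$.
\end{remark}

For $\lambda\in\C^m$, put $\Lambda=[\lambda_1I,\ldots,\lambda_mI,0]$. For
$L\subseteq\{1,\ldots,N\}$ with complement $\bar L$, let $G_L$ consist of the
columns in $L$, $H_{\bar L}$ of the rows in $\bar L$, and $D_{\bar LL}$ of the
entries in these rows and columns. The rank condition below has the form of the
fixed mode test of \citet{AC}.

\begin{theorem}\label{scalar}
Under Assumption S, system \eqref{sys}--\eqref{lft} is structurally controllable
if and only if it is accessible and
\begin{equation}\label{cut}
\rank\begin{bmatrix}W_0-\Lambda&G_L\\ H_{\bar L}&D_{\bar LL}\end{bmatrix}\ge n
\end{equation}
for every nominal block $\lambda$ and every $L\subseteq\{1,\ldots,N\}$.
\end{theorem}

\begin{pf}
The block $\lambda$ is not fixed exactly when $W(p)-\Lambda$ has $g$-rank $n$.
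By a Schur complement, this means that
\begin{equation}\label{M}
M_\lambda(p)=\begin{bmatrix}W_0-\Lambda&-GP\\ H&I-DP\end{bmatrix}
\end{equation}
has $g$-rank $n+N$. The last $N$ columns are $\alpha_k-p_k\beta_k$, with
$\alpha_k=(0;e_k)$ and $\beta_k=(g_k;De_k)$. The other columns are constant.
Scaling each column by a new indeterminate preserves the $g$-rank. So
Lemma~\ref{rado} applies, with the sets $\{\alpha_k,\beta_k\}$ and a singleton
for each constant column. Including a singleton never increases the expression
to be minimized, so all singletons may be included.

The constant columns together with $\alpha_k,\beta_k$ for $k\in L$ have rank
$|L|$ plus the left side of \eqref{cut}. Hence the $g$-rank of $M_\lambda$ is $N$
plus the minimum of that left side over $L$. Now apply Theorem~\ref{main}. \qed
\end{pf}

\subsection{Criteria Based on Labeled Union Graph}

We turn to networks in which a link keeps its weight when the system switches.
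A single color per edge cannot express this, so each edge receives a vector.

\begin{definition}(\textit{Labeled union graph})
A labeled union graph has state vertices $x_1,\ldots,x_n$, input vertices
$u_1,\ldots,u_r$ and directed edges $1,\ldots,N$, each ending at a state vertex.
Loops and parallel edges are allowed. Edge $k$ has an unknown weight $p_k$ and a
known nonzero \emph{profile} $c_k=(c_{k1},\ldots,c_{km})\in\R^m$. In the
associated system, an edge $k$ from $v$ to $x_j$ contributes $c_{ki}p_k$ to the
entry of $[A_i,B_i]$ in row $j$ and in the column of $v$.
\end{definition}

A profile with entries $0$ and $1$ records the subsystems in which the link is
on. A state vertex is \emph{nonaccessible} if no directed path from an input
vertex reaches it.

\begin{definition}(\textit{Rank dilation})
For a vertex $v$ and a set $S$ of state vertices, let $r_v(S)$ be the rank of the
profiles of the edges from $v$ into $S$. The set $S$ is a \emph{rank dilation} if
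$\sum_vr_v(S)<|S|$, where $v$ runs over all state and input vertices.
\end{definition}

\begin{theorem}\label{graph}
For the system associated with a labeled union graph, the following are
equivalent:
\begin{enumerate}
\item[a)] the system is structurally controllable;
\item[b)] the graph has no nonaccessible vertex and no rank dilation;
\item[c)] the graph has no nonaccessible vertex, and it has $n$ edges with
distinct end vertices such that those among them that leave a common vertex
have linearly independent profiles.
\end{enumerate}
\end{theorem}

\begin{pf}
The system has the form \eqref{lft} with $W_0=0$ and $D=0$. If edge $k$ goes from
$v$ to $x_j$, then $g_k=e_j$, and $h_k$ carries $c_k$ in the $m$ columns that
belong to $v$ and is zero elsewhere.

In the search for the smallest closed pair, $V$ is always spanned by unit
vectors. Since $c_k\neq0$, we have $h_kV^\sharp\neq0$ exactly when edge $k$ leaves
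an input vertex or a state vertex whose unit vector is in $V$. So the system is
accessible if and only if no vertex is nonaccessible.

By Remark~\ref{remS}, condition ii) of Theorem~\ref{main} says that $W(p)$ has
$g$-rank $n$. Row $j$ of $W(p)$ is the sum of $p_kh_k$ over the edges ending at
$x_j$. Rows $h_k$ of edges that leave different vertices have disjoint supports.
Hence the rank of any family of these rows is the sum, over the start vertices,
of the ranks of the corresponding profiles. Apply Lemma~\ref{rado} to the
transpose of $W(p)$. Its selection form gives c), and its minimum form gives b).
\qed
\end{pf}

\begin{remark}
Independent subsystems correspond to profiles that are unit vectors. Then
$r_v(S)$ is the number of subsystems having an edge from $v$ into $S$. Rank
dilations become $S$-dilations, and the edges in c) become $S$-disjoint edges.
Theorem~\ref{graph} then reduces to Theorems 9 and 11 of \citet{LLC}.
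\end{remark}

The criterion also tells how many on/off switches a network with constant
weights needs.

\begin{corollary}
Consider the graph of a structured pair $(A,B)$ with no nonaccessible vertex.
Let $\nu$ be the largest number of edges with distinct start vertices and
distinct end vertices. Some edges are to be fitted with individually operated
on/off switches, the others stay on, and all weights stay constant. The least
number of switches that gives structural controllability is $n-\nu$.
\end{corollary}

\begin{pf}
Edges without a switch have the same profile $\mathbf 1=(1,\ldots,1)$. So at most
$\nu$ of the $n$ edges in Theorem~\ref{graph}c) lack a switch. Conversely, take
$\nu$ edges as in the statement. Choose one incoming edge for each of the other
$n-\nu$ state vertices and fit it with a switch. Use one subsystem with all edges
on and, for each switch, one subsystem with only that switch off. The profiles
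$\mathbf 1$ and $\mathbf 1-e_i$ so obtained are linearly independent, and c)
holds. \qed
\end{pf}

\subsection{Computation Complexity of the Criteria}

In this subsection $W_0,G,H,D$ are rational, and running times count bit
operations. The accessibility search takes polynomial time, since each subspace
in it has a basis of columns of matrices $A_w(0)[B(0),G]$ with $w$ of length at
most $n+N$. The nominal blocks can be handled together.

\begin{lemma}\label{top}
If $\dim\cR(0)<n$, one can compute in polynomial time a rational tuple $X^*$ of
order at most $n$ that is similar over $\C$ to a direct sum of nominal blocks in
which every nominal block occurs. Assumption S holds if and only if the $X_i^*$
commute. An admissible $p\in\R^N$ is separated if and only if \eqref{pbh} with
$X=X^*$ forces $Q=0$.
\end{lemma}

\begin{pf}
Let $\mathcal A$ be the algebra with identity generated by the maps that the
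$A_i(0)$ induce on $U=\C^n/\cR(0)$. These maps have rational matrices. A basis of
$\mathcal A$, consisting of at most $n^2$ products of length less than $n^2$, is
found by multiplying by generators until the span stops growing. By Dickson's
criterion \citep[see][]{FR}, the radical of $\mathcal A$ is
\[
\mathcal N=\{Z\in\mathcal A:\ \tr(ZZ')=0\text{ for all }Z'\in\mathcal A\},
\]
so a rational basis of it is found by solving linear equations. Let $X^*$ be the
tuple induced on $U/\mathcal NU$. This is the largest semisimple quotient of $U$,
so its simple summands are exactly the simple quotients of $U$. Commuting complex
matrices have a common eigenvector, which gives the assertion about Assumption S.
The last assertion holds because \eqref{pbh} splits over a direct sum. \qed
\end{pf}

\begin{theorem}\label{algo}
For rational data, Assumption S can be tested in deterministic polynomial time.
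When it holds, a deterministic polynomial-time algorithm decides whether
\eqref{sys}--\eqref{lft} is structurally controllable and, if so, returns an
admissible $p\in\mathbb Z^N$ at which the system is controllable.
\end{theorem}

\begin{pf}
If $\dim\cR(0)=n$, there are no nominal blocks and we return $p=0$. Otherwise
compute $X^*$, test Assumption S by Lemma~\ref{top}, and test accessibility. An
inaccessible system is rejected. Suppose that both tests are passed.

\emph{Listing the blocks.} The $X_i^*$ are simultaneously diagonalizable. For some
integer $\tau$ with $0\le\tau\le mn^2$, the numbers $\sum_i\tau^{i-1}\lambda_i$
are distinct for distinct nominal blocks $\lambda$, since each pair of blocks
excludes fewer than $m$ values. For such $\tau$ and $Z=\sum_i\tau^{i-1}X_i^*$,
there are rational polynomials $\varphi_i$ of degree less than $n$ with
$X_i^*=\varphi_i(Z)$. We find $\tau$ and the $\varphi_i$ by solving these linear
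equations for each candidate $\tau$. The nominal blocks are the tuples
$(\varphi_i(\theta))_i$, where $\theta$ is an eigenvalue of $Z$. Factor the
characteristic polynomial of $Z$ over $\mathbb Q$ \citep{LLL}. Conjugate roots
give the same ranks, so one root of each factor suffices. All further rank
computations take place in fields $\mathbb Q(\theta)$ of degree at most $n$.

\emph{Decision.} Compute the $g$-rank of each matrix \eqref{M} by
Lemma~\ref{rado}. By Theorem~\ref{main}, the system is structurally controllable
exactly when all these ranks equal $n+N$.

\emph{A separated point.} This step is a simultaneous matrix completion, as in
\citet{HKM}. Fix $p_1,\ldots,p_N$ in turn, keeping the matrix $I-DP$ and all
$M_\lambda$ of full row $g$-rank in the remaining parameters. There are at most
$n+1$ such matrices. Each has a nonzero maximal minor that is affine in the
parameter being fixed, so each excludes at most one value. Some value in
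$\{0,\ldots,n+1\}$ is therefore acceptable. Each candidate is tested by
Lemma~\ref{rado}, the columns already fixed being constant. The result is a
separated integer point $a$.

\emph{A controllable point.} While $\dim\cR(a)<n$, examine the $N(\Delta+1)^2$
points of Lemma~\ref{ascent} and move to a separated one with larger $\Phi$.
Admissibility, separation and $\Phi$ are computed by rational linear algebra.
There are at most $n+N$ moves, and each satisfies
$\|a'\|_\infty\le\Delta(\|a\|_\infty+1)$. So all numbers have polynomially many
bits. \qed
\end{pf}

By Remark~\ref{remS}, Theorem~\ref{algo} applies to every labeled union graph
with rational profiles, and to every rational system with $m=1$. We next show
what the removal of Assumption S would involve.

\emph{Edmonds' problem} \citep{Ed67} asks, for rational matrices
$T_0,\ldots,T_N$ of equal size, whether $T(p)=T_0+\sum_kp_kT_k$ has full column
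$g$-rank. The ranks of the $T_k$ are unrestricted. Random substitution solves the
problem, while a deterministic polynomial-time solution would imply circuit lower
bounds \citep{KI}. Encoding symbolic matrices as module problems, as we do below,
is in the spirit of \citet{IKS}.

\begin{theorem}\label{hard}
For rational data, deciding structural controllability of
\eqref{sys}--\eqref{lft} is polynomial-time equivalent to Edmonds' problem. This
remains true if $m=2$, the matrices $A_1$ and $A_2$ are known, $B_2=0$, and the
entries of $B_1$ are known numbers or distinct parameters.
\end{theorem}

\begin{pf}
\emph{Reduction to Edmonds' problem.} We may assume that the system is accessible
and that $\dim\cR(0)<n$, since otherwise the answer is known. Consider the
equations
\[
QW_0+ZH=[X_1^*Q,\ldots,X_m^*Q,0],\qquad Z=(QG+ZD)P
\]
in the unknown matrices $Q$ and $Z$. Their coefficient matrix is rational and
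affine in $p$. For admissible $p$, the second equation says that
$Z=QGP(I-DP)^{-1}$, and the first becomes \eqref{pbh} for $X^*$. By
Lemma~\ref{top} and Theorem~\ref{main}, the system is structurally controllable
exactly when this coefficient matrix has full column $g$-rank.

\emph{Reduction from Edmonds' problem.} Let the $T_k$ have size $d\times c$, and
put $\nu=c+Nd$. Define $d\times\nu$ matrices $F_0$ and
$F_k=F_k'+p_kF_k''$, $1\le k\le N$, by their action on
$z=(y,w_1,\ldots,w_N)\in\R^c\times(\R^d)^N$:
\[
F_0z=T_0y+\sum_kw_k,\qquad F_k'z=w_k,\qquad F_k''z=-T_ky .
\]
Let $F(p)$ be obtained by stacking $F_0,\ldots,F_N$. Its kernel is trivial if and
only if that of $T(p)$ is.

Let $X_1=\diag(1,\ldots,d)$, and let $X_2$ be the cyclic shift of order $d$. The
positive powers of $X_1$ span the diagonal matrices. Hence the $X_w$ with $w$
nonempty span all $d\times d$ matrices. On the state space
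$\R^{d\times\nu}\times\R^N$, define
\[
A_i(\Xi,\omega)=\Big(X_i\big(\Xi+\textstyle\sum_k\omega_kF_k''\big),\,0\Big),
\qquad i=1,2.
\]
Let $B_2=0$, and let $B_1$ have the columns $(F_0,0)$ and $(F_k',p_ke_k)$,
$1\le k\le N$. This system has the stated form.

In the coordinates $(\tilde\Xi,\omega)$ with
$\tilde\Xi=\Xi+\sum_k\omega_kF_k''$, the map $A_i$ sends $(\tilde\Xi,\omega)$ to
$(X_i\tilde\Xi,0)$. The columns of $B_1$ become $(F_0,0)$ and $(F_k,p_ke_k)$.
Applying the nonempty words to them spans all $(YF_k,0)$, with $Y$ an arbitrary
$d\times d$ matrix and $0\le k\le N$. Therefore
\[
\cR(p)=\{\tilde\Xi:\text{each row lies in the row space of }F(p)\}
\oplus\spn\{p_ke_k\}.
\]
So the system is controllable at $p$ exactly when all $p_k$ are nonzero and
$T(p)$ has full column rank. Such a $p$ exists if and only if $T$ has full column
$g$-rank. \qed
\end{pf}

\subsection{Illustrative Examples}

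\begin{example}
One input feeds four integrators through links of unknown weight. One selector
connects it to $x_1$ or $x_2$, and another connects it to $x_3$ or $x_4$. There
are four subsystems, and the profiles are
\[
(1,1,0,0),\quad(0,0,1,1),\quad(1,0,1,0),\quad(0,1,0,1).
\]
The four links can be assigned the distinct colors $1,4,3,2$, so the criterion
for independent subsystems is satisfied. The profiles have rank three, however,
so the four states form a rank dilation. Indeed, for nonzero weights the quantity
$x_1/p_1+x_2/p_2-x_3/p_3-x_4/p_4$ is conserved. If a fifth subsystem is added in
which only the first link is on, the rank becomes four and the system is
structurally controllable. Every linear combination of the five subsystems is
still uncontrollable, because it has $A=0$ and one input.
\end{example}

\begin{example}
\citet{LLC} analyze a boost converter by replacing its five nonzero entries with
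independent parameters. Its three physical parameters $p=(1/C,1/L,1/R)$ can be
kept instead. Their model is
\[
W(p)=\begin{bmatrix}-p_1p_3&p_1&-p_1p_3&0&0&0\\ -p_2&0&0&0&0&p_2\end{bmatrix}.
\]
This is \eqref{lft} with $W_0=0$, $G=[e_1,e_2,0]$, $D=e_1e_3^{\mathsf T}$ and
\[
H=\begin{bmatrix}0&1&0&0&0&0\\ -1&0&0&0&0&1\\ -1&0&-1&0&0&0\end{bmatrix}.
\]
The accessibility search finds parameter $2$, then $e_2$, then parameter $1$, then
$e_1$. Since $W(p)$ has $g$-rank two, the converter is structurally controllable.
\end{example}

The last two examples mark the limits of the criteria.

\begin{example}
Blocks of higher order cannot be omitted from Theorem~\ref{main}. Let
$X_1=\diag(1,2)$, let $X_2$ exchange the two coordinates, and take
$A_i=\diag(X_i,X_i)$, $B_1=(1,0,p_1,0)^{\mathsf T}$ and $B_2=0$. The system is
accessible. The $A_i$ have no common left eigenvector, so every scalar PBH test is
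passed. Nevertheless $Q=[p_1I,-I]$ solves \eqref{pbh} for every $p_1$. The block
$(X_1,X_2)$ is fixed, and the system is never controllable.
\end{example}

\begin{example}\label{ex:two}
The rank-one requirement concerns all subsystems together. Take $A_1=0$, $B_2=0$
and
\[
B_1=\begin{bmatrix}p_1\\ p_2\end{bmatrix},\qquad
A_2=\begin{bmatrix}p_2&-p_1\\ 0&0\end{bmatrix}.
\]
Each parameter occurs once in each subsystem, but $p_2$ has rank two in $W$. No
proper subspace contains $B_1(p)$ for all $p$. Moreover $W(0)=0$, and $W(p)$ has
$g$-rank two. So neither obstruction in Theorem~\ref{main} is present. Yet
$A_2B_1=0$, and the system is never controllable.
\end{example}

\section{Conclusions and Future Work}

For switched linear systems with shared parameters of rank one, structural
controllability is equivalent to accessibility together with the absence of fixed
nominal blocks. For networks with shared link weights this gives a graphic
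criterion that extends the one based on the colored union graph. For rational
data with scalar nominal blocks, the criterion can be checked, and controllable
parameter values constructed, in deterministic polynomial time. With unrestricted
blocks, the decision problem is equivalent to Edmonds' problem.

Parameters of higher rank are not covered. Example~\ref{ex:two} shows that they can
produce uncontrollable dynamics that move with the parameters, so a criterion for
them needs a further condition. Symmetric adjacency matrices with shared weights
are a natural first case. Restrictions on the switching signal are also left for
future work.

\end{document}
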